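# A SHORT CONVERGENCE PROOF FOR VISCOSITY INEXACT PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of strong convergence for the inexact projection algorithms of Thanh and Anh, applied to a solvable variational inequality with a pseudomonotone, Lipschitz continuous, and sequentially weakly continuous cost mapping in a real Hilbert space. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no division into cases. The original main theorem omits a restriction on small step sizes and is false as printed. We prove it under the condition $\beta_k/\lambda_k^2\to0$, where $\beta_k$ is the viscosity parameter and $\lambda_k$ is the step size. This condition is weaker than the bound $\inf_k\lambda_k>0$ tacitly used in the original proof, and it holds automatically for the linesearch algorithm. It cannot be replaced by $\beta_k\le c\lambda_k^2$ for any $c>0$.

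**Keywords.** Inexact projection; Pseudomonotone operator; Strong convergence; Variational inequalities; Viscosity method.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 47J20.

## 1. Introduction

Let $\mathbb H$ be a real Hilbert space, $D\subset\mathbb H$ a nonempty closed convex set, and $\mathscr F:\mathbb H\to\mathbb H$ a cost mapping. We write $\rightharpoonup$ for weak convergence and $\to$ for strong convergence. We study the variational inequality problem

$$\text{find } x^*\in D \text{ with } \langle \mathscr Fx^*,v-x^*\rangle\ge0,\quad\forall v\in D,$$

whose solution set is denoted by $\mathscr S$.

Tseng's method [13] solves monotone Lipschitz problems with one projection per iteration and converges weakly. Strongly convergent versions combine it with the viscosity step of Moudafi [8], often adding inertia in the sense of Alvarez and Attouch [1]. See Thong, Vinh, and Cho [12] for monotone mappings and Tan and Qin [10] for pseudomonotone ones. Thanh and Anh [11] replaced the metric projection in such a scheme by a feasible inexact projection, of the type used by Díaz Millán, Ferreira, and Ugon [6]. Their main result is [11, Theorem 3.1], and its linesearch version is [11, Theorem 3.2].

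After Tseng's basic estimate, the proof in [11] has three parts. First, the iterates are bounded by induction. Second, weak cluster points are identified by perturbing a test point along $\mathscr Fy^k/\|\mathscr Fy^k\|^2$, as in Vuong [14] and Boţ, Csetnek, and Vuong [3]. Third, two recursions for the squared distance to the limit are analyzed in two cases, using lemmas of Xu [15] and Maingé [7]. The most economical comparable proof that we know is the one for exact projections in [10]. It retains all three parts, but delegates the two cases to a lemma of Saejung and Yotkaew [9].

This suggests a question: *can strong convergence be read directly from one estimate of the distance to the limit?*

We show that it can, once the statement is corrected. The details are as follows.

- We examine only the indices at which the distance fails to contract. At those indices, the single inequality (3.10) gives boundedness, a small residual, and finally a contradiction. This replaces the first and third parts above.
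- Weak cluster points are identified with one fixed point on a segment in $D$. This replaces the perturbation argument and uses pseudomonotonicity only on $D$.
- As printed, [11, Theorem 3.1] allows $\lambda_k$ to vanish arbitrarily fast, and it fails even on the real line. We prove its full conclusion under its hypotheses together with $\beta_k/\lambda_k^2\to0$. This covers all admissible step sizes bounded away from zero, which is the case the original argument handles, as well as some vanishing ones. We obtain [11, Theorem 3.2] with no added hypothesis.

The idea of concentrating on indices where descent fails comes from [7, 9]. Our simplification is to choose those indices so that the surrounding machinery becomes unnecessary. Conditions on the ratio of the viscosity weight to a squared resolvent parameter appear in [16] for equilibrium problems, so we claim no priority for the quadratic scale.

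Section 2 contains the definitions and the lemma on weak limits. Section 3 states the algorithms and proves their convergence. Section 4 gives two counterexamples concerning the step sizes.

## 2. Preliminaries

The mapping $\mathscr F$ is *pseudomonotone on $D$* if

$$\langle\mathscr Fu,y-u\rangle\ge0\ \Longrightarrow\ \langle\mathscr Fy,y-u\rangle\ge0,\quad\forall u,y\in D.$$

It is *sequentially weakly continuous on $D$* if $\mathscr Fy^k\rightharpoonup\mathscr Fy$ whenever $\{y^k\}\subset D$ and $y^k\rightharpoonup y$. As in [11], we assume throughout that:

- $(C_1)$ $D$ is nonempty, closed, and convex;
- $(C_2)$ $\mathscr F$ is $L$-Lipschitz continuous on $\mathbb H$, and is pseudomonotone and sequentially weakly continuous on $D$;
- $(C_3)$ $\mathscr S\neq\emptyset$.

For $u,w\in\mathbb H$ and $\varepsilon\ge0$, the set of *inexact projections* of $u$ onto $D$ relative to $w$ is

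$$\mathscr P_D^{\varepsilon,w}(u)=\left\{y\in D:\ \langle u-y,v-y\rangle\le\varepsilon\|y-w\|^2,\ \forall v\in D\right\}.\tag{2.1}$$

It always contains the metric projection $\mathscr P_D(u)$, and it reduces to that point when $\varepsilon=0$.

We use only the following textbook facts without proof:

- the Banach contraction principle;
- the metric projection onto a nonempty closed convex set $C$ is nonexpansive, and $p=\mathscr P_C(u)$ if and only if $p\in C$ and $\langle u-p,v-p\rangle\le0$ for all $v\in C$;
- closed convex sets are weakly closed, and bounded sequences have weakly convergent subsequences.

Part (i) of the next lemma is the classical Minty argument; see [5]. Part (ii) reuses the same auxiliary point. It relies on the persistence of a strict inequality, a device familiar from quasimonotone problems [2].

**Lemma 2.1.** *Under $(C_1)$ and $(C_2)$, the following statements hold.*

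*(i) The set $\mathscr S$ is closed and convex.*

*(ii) If $\{y^k\}\subset D$, $y^k\rightharpoonup z$, and $\limsup_{k\to\infty}\langle\mathscr Fy^k,y^k-v\rangle\le0$ for every $v\in D$, then $z\in\mathscr S$.*

*Proof.* Consider any $z\in D\setminus\mathscr S$, and choose $v\in D$ with $\langle\mathscr Fz,z-v\rangle>0$. By continuity, for some small $t\in(0,1)$, the point $u=z+t(v-z)\in D$ satisfies

$$\langle\mathscr Fu,z-u\rangle=t\langle\mathscr Fu,z-v\rangle>0.\tag{2.2}$$

(i) Pseudomonotonicity gives $\langle\mathscr Fu,x-u\rangle\le0$ for all $x\in\mathscr S$ and $u\in D$. Together with (2.2), this shows that

$$\mathscr S=\bigcap_{u\in D}\{x\in D:\langle\mathscr Fu,x-u\rangle\le0\},$$

which is closed and convex.

(ii) The weak limit $z$ lies in $D$. Suppose that $z\notin\mathscr S$, and take $v,t,u$ as above. For large $k$, (2.2) gives $\langle\mathscr Fu,y^k-u\rangle>0$, and hence $\langle\mathscr Fy^k,y^k-u\rangle\ge0$. Since $u-v=(1-t)(z-v)$ and $\mathscr Fy^k\rightharpoonup\mathscr Fz$, we get

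$$\langle\mathscr Fy^k,y^k-v\rangle\ge(1-t)\langle\mathscr Fy^k,z-v\rangle\to(1-t)\langle\mathscr Fz,z-v\rangle>0.$$

This contradicts the hypothesis. □

## 3. Algorithms and Their Convergence

Let $f:\mathbb H\to\mathbb H$ be a contraction with constant $\delta\in[0,1)$. Let $\alpha_k\in\mathbb R$, $\beta_k\in(0,1)$, $\lambda_k>0$, and $\varepsilon_k\ge0$.

**Algorithm 3.1** (VAPA, [11]). Given $x^{-1},x^0\in\mathbb H$, compute for $k=0,1,\dots$

$$\begin{aligned}
w^k&=x^k+\alpha_k(x^k-x^{k-1}),\\
y^k&\in\mathscr P_D^{\varepsilon_k,w^k}(w^k-\lambda_k\mathscr Fw^k),\\
z^k&=y^k-\lambda_k(\mathscr Fy^k-\mathscr Fw^k),\\
x^{k+1}&=\beta_kf(x^k)+(1-\beta_k)z^k.
\end{aligned}$$

In [11] the algorithm stops if $y^k=w^k$, in which case (2.1) shows that $w^k\in\mathscr S$. The convergence statements concern infinite runs, and our proof applies whether or not the stopping test is used.

The parameter conditions taken from [11] are

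$$\beta_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty,\qquad\frac{\|w^k-x^k\|}{\beta_k}=\frac{|\alpha_k|\,\|x^k-x^{k-1}\|}{\beta_k}\to0,\tag{3.1}$$

and, for some $b\in(0,1)$,

$$1-2\varepsilon_k-\lambda_k^2L^2\ge b,\quad\forall k\ge0.\tag{3.2}$$

The further bound $\lambda_k<a\le\sqrt{1-b}/L$ imposed there is not needed. Put $r_k=\|w^k-y^k\|$. Since $\|z^k-y^k\|\le\lambda_kLr_k$, condition (3.2) implies

$$\|z^k-y^k\|^2+2\varepsilon_kr_k^2\le(1-b)r_k^2,\quad\forall k\ge0.\tag{3.3}$$

We use (3.2) only through (3.3). Our restriction on small step sizes is

$$\beta_k/\lambda_k^2\to0.\tag{3.4}$$

**Remark 3.1.** In the proof of [11, Lemma 3.3], the passage to formula (3.7) of that paper uses $r_k/\lambda_k\to0$ along a subsequence on which only $r_k\to0$ is known. This is valid if $\inf_k\lambda_k>0$, and then (3.4) follows from $\beta_k\to0$. Example 4.1 shows that the gap cannot be closed without an additional hypothesis.

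We begin with the one-step estimates. The second is Tseng's inequality [13] in the inexact form of [11, Lemma 3.1].

**Lemma 3.1.** *Assume $(C_1)$–$(C_3)$ and (3.3). For all $v\in D$ and $p\in\mathscr S$,*

$$\langle\mathscr Fy^k,y^k-v\rangle\le\frac{r_k}{\lambda_k}\left(2\|y^k-v\|+r_k\right),\tag{3.5}$$

$$b\,r_k^2\le\|w^k-p\|^2-\|z^k-p\|^2.\tag{3.6}$$

*Proof.* Since $w^k-\lambda_k\mathscr Fw^k-y^k=w^k-z^k-\lambda_k\mathscr Fy^k$, definition (2.1) reads

$$\lambda_k\langle\mathscr Fy^k,y^k-v\rangle\le\langle w^k-z^k,y^k-v\rangle+\varepsilon_kr_k^2.\tag{3.7}$$

By (3.3), we have $\|w^k-z^k\|\le2r_k$ and $\varepsilon_kr_k^2\le r_k^2$, which gives (3.5). For $v=p$, the left side of (3.7) is nonnegative by pseudomonotonicity. Hence

$$\begin{aligned}
0&\le2\langle w^k-z^k,y^k-p\rangle+2\varepsilon_kr_k^2\\
&=\|w^k-p\|^2-\|z^k-p\|^2-r_k^2+\|z^k-y^k\|^2+2\varepsilon_kr_k^2,
\end{aligned}$$

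and (3.3) gives (3.6). □

**Theorem 3.1.** *Assume $(C_1)$–$(C_3)$, (3.1), (3.4), and either (3.2) or just (3.3). Then the sequences $\{x^k\}$, $\{w^k\}$, and $\{y^k\}$ of Algorithm 3.1 converge strongly to the unique point $p\in\mathscr S$ satisfying*

$$\langle f(p)-p,v-p\rangle\le0,\quad\forall v\in\mathscr S.\tag{3.8}$$

*Proof.* By Lemma 2.1(i), $\mathscr P_{\mathscr S}\circ f$ is a well-defined contraction. Its unique fixed point $p$ is the unique solution of (3.8). Set

$$q=f(p)-p,\qquad\kappa=\frac{1-\delta}{2},\qquad d_k=\|x^k-p\|,\qquad s_k=\|w^k-p\|-\|z^k-p\|.$$

By (3.6), $s_k\ge0$. Fix $\eta>0$. We claim that

$$d_{k+1}\le\max\{\eta,\ (1-\kappa\beta_k)d_k\}\quad\text{for all large }k.\tag{3.9}$$

Suppose instead that the inequality fails for every $k$ in an infinite set $K$. Until the claim is proved, all limits and bounds are taken along $k\in K$.

Take the inner product of

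$$x^{k+1}-p=\beta_k\big(f(x^k)-f(p)\big)+(1-\beta_k)(z^k-p)+\beta_kq$$

with the unit vector $e^k=(x^{k+1}-p)/d_{k+1}$. Using $\|z^k-p\|\le d_k-s_k+\|w^k-x^k\|$, we find

$$(1-\kappa\beta_k)d_k<d_{k+1}\le(1-2\kappa\beta_k)d_k-(1-\beta_k)s_k+\beta_k\langle q,e^k\rangle+\|w^k-x^k\|.$$

Rearranging and dividing by $\beta_k$ gives

$$\kappa d_k+(1-\beta_k)\frac{s_k}{\beta_k}\le\langle q,e^k\rangle+\frac{\|w^k-x^k\|}{\beta_k}.\tag{3.10}$$

The right side is at most $\|q\|+o(1)$, and both terms on the left are nonnegative. Thus $d_k=O(1)$ and $s_k=O(\beta_k)$. By (3.6),

$$b\,r_k^2\le2\|w^k-p\|\,s_k=O(\beta_k).$$

Hence $r_k\to0$, and $r_k/\lambda_k\to0$ by (3.4). Since $w^k-x^k\to0$ and $\|z^k-y^k\|\le r_k$, the points $x^k,w^k,y^k,z^k$ are bounded and their mutual distances tend to zero. Also, $x^{k+1}-z^k=\beta_k(f(x^k)-z^k)\to0$.

Passing to an infinite subset of $K$, we may assume that $y^k\rightharpoonup z$. By (3.5) and Lemma 2.1(ii), $z\in\mathscr S$. Therefore (3.8) gives

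$$\langle q,x^{k+1}-p\rangle\to\langle q,z-p\rangle\le0.$$

Since $d_{k+1}>\eta$, it follows that $\limsup\langle q,e^k\rangle\le0$. Now (3.10) forces $d_k\to0$. But then

$$\eta<d_{k+1}\le d_k+\|x^{k+1}-x^k\|\to0,$$

a contradiction. This proves (3.9).

Iterating (3.9) from a sufficiently large index $N$ yields

$$d_n\le\max\Big\{\eta,\ d_N\prod_{k=N}^{n-1}(1-\kappa\beta_k)\Big\},\quad\forall n>N.$$

The product tends to zero because $\sum_k\beta_k=\infty$. As $\eta$ is arbitrary, $x^k\to p$. Finally, $w^k\to p$ by (3.1), and $y^k\to p$ because $b\,r_k^2\le\|w^k-p\|^2$. □

The second algorithm selects the step size without using $L$.

**Algorithm 3.2** (MVAPA, [11]). Fix $\gamma,l\in(0,1)$ and $\mu>0$. Run Algorithm 3.1 with the following choice of $(\lambda_k,y^k)$. For $\lambda=\gamma,\gamma l,\gamma l^2,\dots$, pick $y\in\mathscr P_D^{\varepsilon_k,w^k}(w^k-\lambda\mathscr Fw^k)$, and accept the first pair $(\lambda,y)$ such that

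$$\lambda\|\mathscr Fy-\mathscr Fw^k\|\le\mu\|y-w^k\|.$$

**Theorem 3.2.** *Assume $(C_1)$–$(C_3)$ and (3.1). Suppose that, for some $b\in(0,1)$, either (3.2) holds or $1-2\varepsilon_k-\mu^2\ge b$ for all $k$. Then Algorithm 3.2 is well defined, and its sequences $\{x^k\}$, $\{w^k\}$, and $\{y^k\}$ converge strongly to the solution $p$ of (3.8).*

*Proof.* Every trial step $\lambda\le\mu/L$ passes the test. So the search terminates, and $\lambda_k\ge\min\{\gamma,\mu l/L\}$, which gives (3.4). Moreover, $\|z^k-y^k\|\le\min\{\lambda_kL,\mu\}\,r_k$, so either hypothesis gives (3.3). Theorem 3.1 now applies. □

## 4. Examples

Both examples use $D=\mathbb H$ and $\alpha_k=\varepsilon_k=0$. The mapping $\mathscr F$ is linear and monotone, with $L=1$ and $\mathscr S=\{0\}$, and the step sizes lie in $(0,\frac12)$. All the printed hypotheses of [11, Theorem 3.1] hold, with $a=\frac12$ and $b=\frac34$.

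**Example 4.1** (Condition (3.4) cannot be omitted). Let $\mathbb H=\mathbb R$, $\mathscr Fx=x$, $f\equiv2$, and $x^{-1}=x^0=1$. Put

$$\lambda_k=\frac1{k+3},\qquad t_k=\lambda_k(1-\lambda_k),\qquad\beta_k=\frac{t_k}{1+t_k}.$$

Then $\beta_k\sim1/k$, so (3.1) holds. We have $y^k=(1-\lambda_k)x^k$ and $z^k=(1-t_k)x^k$. If $x^k=1$, then $y^k\ne w^k$ and

$$x^{k+1}=\frac{2t_k+(1-t_k)}{1+t_k}=1.$$

Thus the algorithm never stops, and $x^k=1\notin\mathscr S$ for every $k$.

The next example uses an oscillating viscosity parameter. It is inspired by the continuous-time counterexample of Cominetti, Peypouquet, and Sorin [4] for Tikhonov regularization.

**Example 4.2** (Condition (3.4) cannot be replaced by $\beta_k\le c\lambda_k^2$). It suffices to treat $c\in(0,1]$. Let $\mathbb H=\mathbb C$, viewed as the real plane, with $\mathscr Fx=ix$ and $f\equiv1$.

Divide the indices $k\ge0$ into consecutive blocks $B_{12},B_{13},\dots$, where $B_n$ has $n$ elements. For $k\in B_n$, set $\lambda_k=\sigma_n$, where $\sigma_n\in(0,\frac12)$ solves

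$$\frac{\sigma_n}{1-\sigma_n^2}=\tan\frac{2\pi}{n}.$$

Then $\sigma_n\sim2\pi/n$, so $\sum_k\lambda_k^2=\sum_nn\sigma_n^2=\infty$. For $k\in B_n$,

$$z^k=(1-\sigma_n^2-i\sigma_n)x^k=\rho_ne^{-2\pi i/n}x^k,\qquad\text{where }1-\sigma_n^2\le\rho_n\le1.$$

Let $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+2\pi/n$ for $k\in B_n$, and choose

$$\beta_k=\frac c3\,\lambda_k^2\,(2+\cos\varphi_{k+1}).$$

Then $\frac c3\lambda_k^2\le\beta_k\le c\lambda_k^2$, so (3.1) holds. The stopping test is met only if $x^k=0$. Each $x^k$ is an invertible affine function of $x^0$, so we can choose $x^0$ outside a countable set to ensure that the algorithm never stops.

The numbers $u_k=\operatorname{Re}(e^{i\varphi_k}x^k)$ satisfy, for $k\in B_n$,

$$u_{k+1}=(1-\beta_k)\rho_nu_k+\beta_k\cos\varphi_{k+1}\ge u_k-2\sigma_n^2|u_k|+\beta_k\cos\varphi_{k+1}.$$

Over $B_n$, the values $\cos\varphi_{k+1}$ sum to $0$ and their squares sum to $n/2$. Hence

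$$\sum_{k\in B_n}(u_{k+1}-u_k)\ge n\sigma_n^2\Big(\frac c6-2\max_{k\in B_n}|u_k|\Big).$$

If $x^k\to0$, then $u_k\to0$, and summing this inequality over $n$ shows that $\{u_k\}$ is unbounded. This is a contradiction, so $\{x^k\}$ does not converge to the solution. Note that $\beta_k/\lambda_k\to0$ here, so that condition is also insufficient.

## 5. Conclusion

Under the assumptions of [11] and the condition $\beta_k/\lambda_k^2\to0$, strong convergence of the viscosity inexact projection method follows from Tseng's estimate, a segment argument, and the single inequality (3.10). The added condition holds automatically for step sizes bounded away from zero, and in particular for the linesearch algorithm. In general, it can be neither omitted nor replaced by a bound $\beta_k\le c\lambda_k^2$.
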